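# On the Welfare Cost of Restricted Envy-Freeness for Weighted Size-Interchangeable Bidders

Claude

*Autonomous unpublished manuscript*

A **Restricted Envy-Free Pricing** (REFP) is an outcome in which every winner receives a utility-maximizing bundle, while losers may be envious. Areyan Viqueira, Greenwald, and Naroditskiy introduced this concept for size-interchangeable bidders, who need a fixed number of goods and do not care which acceptable goods they receive. For these bidders, every allocation can be supported, so the concept costs no welfare.

In this paper, we ask what it costs when bidders do care. Each bidder has at most $d$ all-or-nothing quotas, and values the goods that fill them additively. We prove that the winners of any welfare-maximizing allocation can be split into $2d+1$ groups, each of which, left alone with the goods, has a Walrasian equilibrium in which all its members win. Hence some market-clearing REFP attains a $1/(2d+1)$ fraction of the optimal welfare. This fraction is the best possible for every $d$. With one quota, the worst-case loss is a factor of exactly 3.

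The proof is constructive. It turns any given allocation into a REFP with at least a $1/(2d+1)$ fraction of its welfare, in polynomial time. For the same bidders, we derive a revenue guarantee, and show that with $n$ types of goods and any number of quotas the worst-case factor is exactly $n$. Finally, we show that additivity matters: an arbitrarily small non-additive preference can leave room for only one winner among $m$ identical bidders, although supply suffices for all of them.

## 1 INTRODUCTION

In a **centralized combinatorial matching market** (CCMM), a market maker allocates copies of several types of goods to bidders, and posts one price per type. An outcome is a **Walrasian equilibrium** (WE) if every bidder is **envy-free** (EF), in that it prefers no other bundle at the posted prices, and the **market clears** (MC), in that goods with unsold copies are free.

When bidders have all-or-nothing demands, a WE may not exist. Dropping MC gives **Envy-Free Pricing** (EFP) [Guruswami et al., 2005], which always exists but can be very inefficient. Feldman et al. [2016] exhibit a market with one unit-demand and one single-minded bidder in which every EFP loses a factor linear in the number of goods.

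Areyan Viqueira et al. [2017] proposed **Restricted Envy-Free Pricing** (REFP), which requires EF of the winners only. Their bidders are **size-interchangeable** (SI): an advertiser, say, earns a fixed reward if it obtains enough impressions from the audiences it targets. They compute a REFP by first choosing an allocation and then pricing it. The second step never fails, because a winner values all its acceptable bundles equally, and so envies nothing at zero prices.

This argument relies on exact indifference. An advertiser who slightly prefers one audience to another forces a gap between their prices. That gap is paid on every copy by whoever buys the preferred audience, and can exceed that buyer's whole value. We are thus led to the following question: *how much welfare can a REFP retain when acceptable goods count equally toward a bidder's quota, but are not equally valuable?*

We answer this question exactly for additive differences in value, of any magnitude. If each bidder has at most $d$ quotas, all of which must be filled, then the worst-case ratio between the optimal welfare and the welfare of the best REFP is $2d+1$. It does not depend on the number of bidders, the number of goods, or the sizes of the quotas.

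The upper bound follows from a structural result. The winners of an optimal allocation split into $2d+1$ groups, each of which has a WE on its own, and in that WE each member's utility is at least its VCG utility in the original market. The bundles within a group may differ from those of the original allocation. To find the groups, we let each quota name the one winner whose departure would lower its bids the most, and we keep bidders apart from the winners they name.

The closest earlier work is that of Bilò et al. [2022], who study the same relaxation for general valuations under the name *buyer preselection*. They show that the best such outcome is hard to approximate within $m^{1-\epsilon}$ for $m$ bidders, even single-minded ones, and they give algorithms with nearly matching ratios. For our bidders and fixed $d$, we show that this difficulty lies, up to a constant factor, in finding a good allocation. Chen et al. [2016] study *sharp multi-unit demands*, a special case of our model with one quota. They require all bidders to be EF, and show that deciding whether a WE exists is NP-complete for general values. Rejecting all-or-nothing orders that would be profitable at the posted prices is also a feature of European electricity auctions [Van Vyve, 2011], although those markets are two-sided and ours are not.

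Our tools are classical. For unit-demand bidders, the lowest Walrasian prices are the VCG payments [Leonard, 1983], whereas with multi-unit demands Walrasian payments can be larger [Gul and Stacchetti, 1999]. Our partition removes that excess. We also use the standard lattice argument that equilibrium prices fall when bidders leave [Topkis, 1978].

Section 2 sets out the model and an example. Section 3 proves the partition theorem and gives our algorithm. Section 4 treats revenue, and Section 5 treats markets with few types of goods. Section 6 shows that the factor $2d+1$ is tight, and that no constant factor is possible without additivity. We close with some open questions.

## 2 MODEL AND SOLUTION CONCEPTS

A market has a set $U$ of $n$ types of goods and a set $C$ of $m$ bidders. There are $N_i\ge 1$ copies of good $i$, and $N=\sum_i N_i$ copies in total. Every copy of good $i$ has the same price $p_i\ge 0$.

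*Definition 2.1.* (Weighted size-interchangeable valuations). A **weighted size-interchangeable** (WSI) bidder $j$ has a reward $R_j\in\mathbb R$ and a nonempty set $Q_j$ of **quotas**. Each quota $q$ has a set $E_q\subseteq U$ of acceptable goods, an integer demand $I_q\ge1$, and a weight $w_{iq}\in\mathbb R$ for each $i\in E_q$. A **fulfillment** for $j$ is a family $X_j=(x_{iq})_{q\in Q_j,\,i\in E_q}$ of nonnegative integers such that

$$\sum_{i}x_{iq}=I_q\quad\text{for all } q\in Q_j,\qquad \sum_{q\in Q_j}x_{iq}\le N_i\quad\text{for all } i\in U.$$

Its value is $V_j(X_j)=R_j+\sum_{i,q}w_{iq}x_{iq}$, its cost is $P(X_j)=\sum_{i,q}p_ix_{iq}$, and its **utility** is $V_j(X_j)-P(X_j)$.

The value of an arbitrary bundle is the largest value of a fulfillment it contains, or zero if it contains none of positive value. The quotas of a bidder may accept overlapping sets of goods.

An SI bidder has one quota and zero weights. A bidder with sharp multi-unit demand has one quota with $E_q=U$, zero reward, and nonnegative weights. A negative reward models a fixed cost.

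An **allocation** $X$ consists of a set of **winners** and a fulfillment for each of them, together using at most $N_i$ copies of each good $i$. Other bidders receive nothing. The **welfare** of $X$ is $V(X)=\sum_jV_j(X_j)$, and OPT denotes the largest welfare of an allocation. An **outcome** is a pair $(X,p)$, and its **revenue** is $\sum_jP(X_j)$.

*Definition 2.2.* (REFP). An outcome is a **REFP** if the utility of each winner is nonnegative, and is at least the utility of every other fulfillment for that winner. It is **market-clearing** if $p_i=0$ whenever some copy of $i$ is unallocated.

Since prices are nonnegative, a winner in a REFP maximizes its utility over all bundles. A market-clearing REFP with winners $W$ is therefore a WE of the market that has all the goods and only the bidders in $W$.

*Example 2.3.* (Three bidders, no two of which can win). Let $K\ge5$. There are three goods $G_0,G_1,G_2$ with $K$ copies each, and a good $F$ with three copies. Bidder $a\in\mathbb Z_3$ has reward 3 and one quota of size $K+1$, with the following weights.

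| Acceptable good | $G_a$ | $G_{a+1}$ | $F$ |
|---|---|---|---|
| Weight | $0$ | $-2+2/K$ | $-2$ |

Giving each bidder $a$ all of $G_a$ and one copy of $F$ yields welfare 3.

A fulfillment for $a$ with two or more copies outside $G_a$ has negative value. So in a REFP, a winner $a$ holds all of $G_a$ and one further copy, for a value of at most $1+2/K$. Suppose $a$ and $a+1$ both win. Then the further copy held by $a$ is of $F$, and EF for $a$ forces the price of $G_{a+1}$ to be at least $2/K$. Bidder $a+1$ then pays at least 2, which exceeds its value. Every pair of bidders has this form, so every REFP has welfare at most $1+2/K$.

We show next that, with one quota per bidder, no market is worse than this example in the limit.

## 3 POLYNOMIAL-TIME COMPUTATION OF REFP FROM AN ALLOCATION

Our method has three steps. We first remove winners whose presence lowers welfare. We then divide the remaining winners into groups, and finally we price one group. All bidders in Sections 3–5 are WSI. Running times refer to rational data, with all numbers written in binary.

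### 3.1 Finding Irredundant Allocations

Call a set $W$ of bidders **feasible** if it is the set of winners of some allocation. Subsets of feasible sets are feasible. For feasible $W$, let $f(W)$ be the largest welfare of an allocation whose winners are exactly $W$. We write $Q(W)$ for the set of all quotas of bidders in $W$, and $W-j$ for $W\setminus\{j\}$.

Computing $f(W)$ is a transportation problem: maximize $\sum_{j\in W}R_j+\sum_{i,q} w_{iq}x_{iq}$ over $x\ge0$, subject to $\sum_ix_{iq}=I_q$ for $q\in Q(W)$ and $\sum_qx_{iq}\le N_i$ for $i\in U$. This linear program has an integral optimal solution, which can be found in polynomial time together with an optimal dual solution [Schrijver, 2003].

*Definition 3.1.* (Irredundant). Let $X$ be an allocation with winners $J$. The **contribution** of $j\in J$ is $\Delta_j=V(X)-f(J-j)$. The allocation is **irredundant** if $\Delta_j\ge0$ for all $j\in J$.

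A welfare-maximizing allocation is irredundant. In that case $\Delta_j$ is at least the VCG utility of $j$, which is OPT minus the optimal welfare without $j$.

Algorithm 1 makes any allocation irredundant. Each iteration increases welfare and removes a winner, so there are at most $m$ iterations.

---

**ALGORITHM 1:** Making an allocation irredundant.

**Input**: A market, and an allocation $X$ with winners $J$
**Output**: An irredundant allocation with at least the same welfare

**while** some $j\in J$ has $f(J-j)>V(X)$ **do**
&emsp;Replace $J$ by $J-j$, and then $X$ by an allocation attaining $f(J)$.

---

### 3.2 Finding Prices, Given a Set of Winners

We describe the dual of the transportation problem in terms of bids. Given a vector of **offsets** $\tau\in\mathbb R^{Q(W)}$, quota $q$ **bids** $w_{iq}+\tau_q$ on each good $i\in E_q$. Let $h_i(\tau)$ be the maximum of zero and all bids on $i$, and define

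$$D_W(\tau)=\sum_{j\in W}R_j+\sum_{i\in U}N_i\,h_i(\tau)-\sum_{q\in Q(W)}I_q\tau_q .$$

For every allocation $Y$ with winners $W$,

$$D_W(\tau)-V(Y)=\sum_i\Big(N_i-\sum_q y_{iq}\Big)h_i(\tau)+\sum_{i,q}y_{iq}\big(h_i(\tau)-w_{iq}-\tau_q\big),\tag{1}$$

and every term on the right is nonnegative. By linear programming duality, $D_W$ attains its minimum, and this minimum is $f(W)$.

The first lemma says that offsets can be taken to fall when bidders leave. It is an instance of the argument of Topkis [1978], and we include the proof for completeness.

LEMMA 3.2. *Let $W\subseteq W'$ be feasible sets, and let $\tau$ and $\tau'$ minimize $D_W$ and $D_{W'}$, respectively. Then the vector $\alpha\in\mathbb R^{Q(W)}$ given by $\alpha_q=\min(\tau_q,\tau'_q)$ also minimizes $D_W$.*

PROOF. Define $\beta\in\mathbb R^{Q(W')}$ by $\beta_q=\max(\tau_q,\tau'_q)$ for $q\in Q(W)$, and $\beta_q=\tau'_q$ otherwise. For every good $i$,

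$$h_i(\alpha)\le\min\{h_i(\tau),h_i(\tau')\},\qquad h_i(\beta)=\max\{h_i(\tau),h_i(\tau')\}.$$

Moreover, $\alpha_q+\beta_q=\tau_q+\tau'_q$ on $Q(W)$. Hence $D_W(\alpha)+D_{W'}(\beta)\le D_W(\tau)+D_{W'}(\tau')$. Since $D_{W'}(\beta)\ge D_{W'}(\tau')$, we obtain $D_W(\alpha)\le D_W(\tau)$. □

Now fix an irredundant allocation $X$ with winners $J$. For each $j\in J$, fix any minimizer $\tau^{-j}$ of $D_{J-j}$, and write $h_i^{-j}=h_i(\tau^{-j})$. These are the highest bids when $j$ alone has left.

*Definition 3.3.* (Supported). A set $W\subseteq J$ is **supported** if there is a market-clearing REFP with winners exactly $W$ and welfare $f(W)$, in which every $j\in W$ has utility at least $\Delta_j$.

LEMMA 3.4. *Let $W\subseteq J$, and suppose that some minimizer $\tau$ of $D_W$ satisfies*

$$w_{iq}+\tau_q\le h_i^{-j}\qquad\text{for all } j\in W,\ q\in Q(W-j),\ i\in E_q.\tag{2}$$

*Then $W$ is supported.*

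PROOF. Let $Y$ attain $f(W)$, and write $h_i=h_i(\tau)$. All terms in (1) vanish. Thus $h_i=0$ if a copy of $i$ is unallocated, and $w_{iq}+\tau_q=h_i$ if $y_{iq}>0$.

Let $M_k$ be the set of goods all of whose copies go to bidder $k$ in $Y$. Define prices as follows:

$$p_i=\begin{cases}\text{the maximum of zero and the bids on } i \text{ by quotas in } Q(W-k), & \text{if } i\in M_k,\\ h_i, & \text{if } i \text{ lies in no } M_k.\end{cases}\tag{3}$$

Then $0\le p_i\le h_i$, so the market clears. Fix $j\in W$.

*No fulfillment is better than $Y_j$.* Let $q\in Q_j$ and $i\in E_q\setminus M_j$. By (3), we have $w_{iq}+\tau_q\le p_i$. Equality holds if $y_{iq}>0$, because then $i$ lies in no $M_k$. So every fulfillment $Z_j$ satisfies

$$\begin{aligned}V_j(Z_j)-P(Z_j)&=R_j-\sum_{q\in Q_j}I_q\tau_q+\sum_{i,q}z_{iq}\,(w_{iq}+\tau_q-p_i)\\&\le R_j-\sum_{q\in Q_j}I_q\tau_q+\sum_{i\in M_j}N_i\,(h_i-p_i),\end{aligned}$$

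with equality for $Z_j=Y_j$.

*Every good satisfies $p_i\le h_i^{-j}$.* If $i\in M_j$, this follows from (2) and (3). If a copy of $i$ is unallocated, then $p_i=0$. In the remaining case, some quota $q\in Q(W-j)$ receives a copy of $i$, and (2) gives $p_i\le h_i=w_{iq}+\tau_q\le h_i^{-j}$.

*The utility of $j$ is at least $\Delta_j$.* Apply (1) to the set $J-j$, the offsets $\tau^{-j}$, and the allocation $X$ with $j$ deleted. The copies in $X_j$ are unallocated there, so

$$f(J-j)-\big(V(X)-V_j(X_j)\big)\ \ge\ \sum_{q\in Q_j}\sum_i x_{iq}\,h_i^{-j}\ \ge\ P(X_j).$$

Rearranging gives $V_j(X_j)-P(X_j)\ge\Delta_j\ge0$. Since $Y_j$ is at least as good as $X_j$, the proof is complete. □

Condition (2) is vacuous when $|W|\le1$, so every single winner forms a supported set.

### 3.3 Finding Sets of Winners

Condition (2) asks each quota to bid modestly with respect to every other member of $W$ at once. However, all the bids of a quota are governed by a single number, its offset. It is therefore enough to meet the most demanding of these requirements, and excluding one bidder achieves this.

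THEOREM 3.5. *Suppose every bidder is WSI with at most $d$ quotas. Then the winners of any irredundant allocation, and in particular of any welfare-maximizing allocation, can be partitioned into at most $2d+1$ supported sets.*

PROOF. We may assume $|J|\ge2$. For each $k\in J$ and $q\in Q_k$, choose a **target**

$$t(q)\in\arg\min_{t\in J-k}\ \tau_q^{-t}.$$

Form the **target graph** on $J$ by joining each $k$ to $t(q)$, for every $q\in Q_k$. Any $s$ vertices span at most $ds$ edges, so every nonempty subgraph has a vertex of degree at most $2d$. Removing such vertices one at a time, and coloring greedily in the reverse order, gives a proper coloring with $2d+1$ colors.

Let $W$ be a color class. For each $t\in J\setminus W$ we have $W\subseteq J-t$. Applying Lemma 3.2 once for each such $t$, we obtain a minimizer $\tau$ of $D_W$ with

$$\tau_q\le\tau_q^{-t}\qquad\text{for all } q\in Q(W) \text{ and } t\in J\setminus W.$$

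Take distinct $j,k\in W$ and a quota $q\in Q_k$. The coloring is proper, so $t(q)\notin W$. By the choice of the target,

$$\tau_q\ \le\ \tau_q^{-t(q)}\ \le\ \tau_q^{-j}.$$

Hence $w_{iq}+\tau_q\le w_{iq}+\tau_q^{-j}\le h_i^{-j}$ for every $i\in E_q$. This is condition (2), so $W$ is supported by Lemma 3.4. □

---

**ALGORITHM 2:** Turning an allocation into a market-clearing REFP.

**Input**: A market with at most $d$ quotas per bidder, and an allocation
**Output**: An allocation $Y$ and a pricing $p$

1. Run Algorithm 1, obtaining $X$ with winners $J$.
2. For each $j\in J$, compute a minimizer $\tau^{-j}$ of $D_{J-j}$.
3. Color the target graph with $2d+1$ colors. (If $|J|\le1$, use the single class $J$.)
4. Choose a color class $W$ that maximizes $f(W)$, and an allocation $Y$ attaining $f(W)$.
5. Let $\tau$ be the coordinatewise minimum, on $Q(W)$, of a minimizer of $D_W$ and the vectors $\tau^{-t}$ for $t\in J\setminus W$.
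6. Output $Y$ with the prices (3).

---

COROLLARY 3.6. *Suppose every bidder is WSI with at most $d$ quotas. Given any allocation $X$, Algorithm 2 computes in polynomial time a market-clearing REFP with welfare at least $V(X)/(2d+1)$. In particular, there exists a market-clearing REFP with welfare at least $\mathrm{OPT}/(2d+1)$.*

PROOF. Step 1 does not decrease welfare, so we may assume that $X$ is irredundant. Each color class $W$ has $f(W)\ge\sum_{j\in W}V_j(X_j)$. Summing over the classes shows that the best one has $f(W)\ge V(X)/(2d+1)$. By the proofs of Theorem 3.5 and Lemma 3.4, the output is a market-clearing REFP with this welfare. The algorithm solves $O(m^2)$ transportation problems, and its other steps are elementary. □

Thus any $\gamma$-approximation algorithm for welfare yields a $(2d+1)\gamma$-approximation algorithm whose output is a market-clearing REFP.

Both results also cover a quota that accepts any quantity between $a$ and $b$, where $a<b$. Give the quota demand $b$, and add a dummy good with $b-a$ copies and weight zero that no other quota accepts. Rule (3) prices the dummy good at zero, so it can be discarded afterward. In particular, the factor 3 applies to additive bidders with a minimum quantity, a maximum quantity, and a fixed cost.

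## 4 REVENUE GUARANTEES

Market-clearing prices may earn little revenue. Areyan Viqueira et al. [2017] address this by searching over reserve prices. We do likewise, taking the output of Algorithm 2 as our starting point. Raising all prices by a common amount is a standard device, and the analysis below follows Guruswami et al. [2005] and Feldman et al. [2016]. Let $H_N=1+1/2+\dots+1/N$.

THEOREM 4.1. *Suppose every bidder is WSI with at most $d$ quotas. Given any allocation $X$, one can compute in polynomial time a REFP, not necessarily market-clearing, with revenue at least*

$$\frac{V(X)}{(2d+1)(1+H_N)}.$$

PROOF. Let $(Y,p)$ be the output of Algorithm 2. For a winner $j$, let $u_j$ be its utility, let $s_j=\sum_{q\in Q_j}I_q$, and let $r_j=u_j/s_j$. Number the winners so that $r_1\ge r_2\ge\cdots$.

For each $r\in\{0,r_1,r_2,\dots\}$, add $r$ to every price and remove the winners with $r_j<r$. Every fulfillment for $j$ becomes more expensive by the same amount $rs_j$, so the result is a REFP. Let $\rho$ be the largest revenue among these outcomes.

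The choice $r=0$ shows that $\sum_jP(Y_j)\le\rho$ at the original prices. The choice $r=r_j$ shows that $r_j(s_1+\dots+s_j)\le\rho$. Since $\sum_js_j\le N$,

$$\sum_ju_j=\sum_jr_js_j\le\rho\sum_j\frac{s_j}{s_1+\dots+s_j}\le\rho H_N .$$

Welfare is revenue plus total utility, so $V(Y)\le(1+H_N)\rho$. The result now follows from Corollary 3.6. □

For fixed $d$, the logarithm cannot be avoided. Consider one good with $N$ copies, and $N$ bidders who each demand one copy, with rewards $1,1/2,\dots,1/N$. Then $\mathrm{OPT}=H_N$. A REFP with $s$ winners has price at most $1/s$, and hence revenue at most 1.

## 5 MARKETS WITH FEW TYPES OF GOODS

In an ad exchange, there may be many more advertisers than types of impressions. In this case it is better to choose one target per good, rather than one per quota.

Bounding the number of exceptional agents by the number of goods is familiar from Shapley–Folkman arguments [Starr, 1969]. The next theorem gives the sharp count in our setting, while retaining exact market clearance and the utility guarantee of Definition 3.3.

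THEOREM 5.1. *Consider a market with $n$ types of goods and WSI bidders with any number of quotas. Let $X$ be an irredundant allocation with winners $J$. Then $J\setminus T$ is supported for some $T\subseteq J$ with $|T|\le n-1$. Consequently, some market-clearing REFP has welfare at least $\mathrm{OPT}/n$. Neither the count $n-1$ nor the factor $n$ can be improved.*

PROOF. We may assume $J\neq\emptyset$. Let $\sigma$ minimize $D_J$, and let $\mu=\min_ih_i(\sigma)$. Subtracting $\mu$ from every offset lowers every $h_i$ by $\mu$, and changes $D_J$ by $-\mu\big(N-\sum_{q\in Q(J)}I_q\big)\le0$. So we may assume that $h_{i_0}(\sigma)=0$ for some good $i_0$.

For each $i\ne i_0$, choose $t(i)\in J$ minimizing $h_i^{-t}$. Let $T$ be the set of these bidders, and let $W=J\setminus T$. By Lemma 3.2, some minimizer $\tau$ of $D_W$ lies below $\sigma$ and below $\tau^{-t}$ for all $t\in T$. Then $h_{i_0}(\tau)=0$, and

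$$h_i(\tau)\le h_i^{-t(i)}\le h_i^{-j}\qquad\text{for all } i\ne i_0,\ j\in J.$$

Thus (2) holds, and $W$ is supported. Together with the singletons of $T$, it partitions $J$ into at most $n$ supported sets. If $X$ maximizes welfare, one of these sets yields welfare at least $\mathrm{OPT}/n$.

For tightness, let $n\ge2$ and $K>2n^2$. Number both the goods and the bidders $0,\dots,n-1$, and supply $K$ copies of each good. Every bidder has reward 1. Each bidder $a\ge1$ has a quota that accepts only good $a$, at weight zero, and demands all $K$ copies. In addition, for each $b>a$, every bidder $a$ has a quota of size one that accepts good $0$ at weight zero and good $b$ at weight $2/K$.

All bidders can win together, for welfare $n$. Every fulfillment has value at most $1+2n/K<1+1/n$, so this allocation is optimal.

Suppose $a<b$ both win in a REFP. Bidder $b$ holds all of good $b$, so $a$ fills the corresponding quota with good $0$. EF for $a$ gives $p_b\ge2/K$. Then $b$ pays at least 2, which exceeds its value. Every REFP therefore has at most one winner, and the welfare ratio tends to $n$ as $K$ grows. □

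In particular, some market-clearing REFP falls short of OPT by at most the value of $n-1$ winners of an optimal allocation. For a fixed number of types of goods, the relative loss therefore vanishes as each winner's share of the welfare tends to zero.

## 6 LOWER BOUNDS IN TWO CLASSES OF CCMMS

The bounds in this section apply to all REFPs, whether or not they clear the market.

### 6.1 CCMMs with Nonnegative Weights

Example 2.3 shows that Corollary 3.6 is tight for $d=1$, but it uses negative weights. In fact the corollary is tight for every $d$, even when all weights are nonnegative.

THEOREM 6.1. *For every $d\ge1$ and $\epsilon>0$, there is a market of WSI bidders with $d$ quotas each, zero rewards, and nonnegative weights, in which $\mathrm{OPT}>0$ and every REFP has welfare at most $\big(\frac1{2d+1}+\epsilon\big)\mathrm{OPT}$.*

PROOF. (Sketch) We arrange $2d+1$ bidders in a circle, and let each accept the goods of the next $d$. We then stack many such circles in levels. Any winner at a higher level puts a small positive price on the goods sold to lower levels, and these prices play the role of the negative weights in Example 2.3. As a result, only the highest level that has a winner can have more than one. □

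The full proof appears in the appendix. Together with Corollary 3.6, it answers the question posed in the introduction.

COROLLARY 6.2. *Over markets of WSI bidders with at most $d$ quotas each and $\mathrm{OPT}>0$, the supremum of the ratio between OPT and the largest welfare of a REFP is exactly $2d+1$. The same holds for market-clearing REFPs.*

### 6.2 CCMMs with Small Non-Additive Preferences

Additive differences between bundles cost at most a factor of 3 for bidders with one quota, however large those differences are. One might expect very small differences of any other kind to be harmless as well. They are not.

THEOREM 6.3. *For every $m\ge2$ and $\epsilon>0$, there is a market with $4m^2$ goods in unit supply and $m$ identical bidders with the following properties. Each bidder values every bundle of $4m$ goods between $1$ and $1+\epsilon$, smaller bundles at zero, and larger bundles at their best sub-bundle of size $4m$. Thus $\mathrm{OPT}\ge m$. However, every REFP has at most one winner.*

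Here a winner is a bidder who receives at least $4m$ goods, and a REFP requires each winner to maximize its utility over all bundles.

PROOF. (Sketch) Arrange the goods in rows. Each bidder slightly prefers to touch many rows and, much more slightly, prefers to concentrate its goods. The first preference forces two winners to share rows, which ties prices together within those rows. At such prices, the second preference makes a winner want to shift goods from one shared row to another. □

The full proof appears in the appendix. The construction builds on that of Feldman et al. [2015], who obtain an EFP lower bound for two submodular bidders by perturbing one toward concentrating its goods in one bucket, and the other toward spreading over all buckets. A market with two bidders costs a REFP at most a factor of 2. We place both preferences in a single valuation, so that every pair among the $m$ bidders is incompatible.

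The resulting factor $m/(1+\epsilon)$ is essentially the worst possible for any valuations. Giving one well-chosen bidder its favorite bundle at zero prices is always a REFP with welfare at least $\mathrm{OPT}/m$.

## 7 CONCLUSION AND FUTURE DIRECTIONS

Restricted envy-freeness costs no welfare when bidders are exactly indifferent among their acceptable bundles. We have shown that additive differences in value raise this cost to a worst-case factor of exactly $2d+1$, for bidders with at most $d$ quotas. The approach of allocating first and pricing second survives, provided that the market maker may drop some winners and reallocate among the rest. With non-additive differences, no constant factor is possible, however small those differences are.

Several questions remain. For revenue, our results place the worst-case ratio to OPT between the lower bounds $2d+1$ (in large markets) and $H_N$, and the upper bound $(2d+1)(1+H_N)$. We do not know whether the two losses must multiply. We have also assumed that valuations are known, and Algorithm 2 is not designed to elicit them truthfully. Finally, our guarantees are worst-case, and it would be useful to measure how many winners must be dropped in actual advertising markets.

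# APPENDIX

## Proof of Theorem 6.1

We repeatedly use the following consequence of EF, which is the weighted form of the Compact Condition of Areyan Viqueira et al. [2017].

**Exchange Condition:** Suppose that, in a REFP, quota $q$ of a winner holds a copy of good $i$, and the winner does not hold all copies of some good $i'\in E_q$. Then $w_{i'q}-p_{i'}\le w_{iq}-p_i$.

Indeed, replacing that copy of $i$ by a copy of $i'$ gives another fulfillment.

*The market.* Let $r=2d+1$. Fix an integer $L\ge1$ and a number $0<\delta\le1$. For $\ell=1,\dots,L$ in turn, let $s_\ell$ be one more than the total number of copies at the levels below $\ell$, and put

$$\delta_\ell=\delta\,(4r)^{\ell-L},\qquad K_\ell=\lceil 2ds_\ell/\delta_\ell\rceil .$$

Level $\ell$ has $r$ **core** goods $G_{\ell,a}$, for $a\in\mathbb Z_r$, with $K_\ell$ copies each. It also has one **filler** good $F_\ell$, with $rds_\ell$ copies.

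There is a bidder $(\ell,a)$ for each core good. It has zero reward and quotas numbered $c=1,\dots,d$. Quota $c$ accepts $F_\ell$ and $G_{\ell,a+c}$, both at weight zero. Quotas $2,\dots,d$ have demand $s_\ell$. Quota 1 has demand $K_\ell+s_\ell$, and also accepts:

- the good $G_{\ell,a}$, at weight $1/K_\ell$;
- every core good of each level $\ell'<\ell$, at weight $\delta_{\ell'}/K_{\ell'}$;
- the filler good of each level $\ell'<\ell$, at weight $2/K_{\ell'}$.

**Observation 1.** Every quota of a winner at level $\ell$ holds a copy of weight zero, and this copy belongs to level $\ell$. This is clear for quotas $2,\dots,d$. For quota 1, it holds because only $K_\ell+s_\ell-1$ copies have positive weight.

**Observation 2.** For a bidder at level $\ell$, the total weight of all copies at lower levels is

$$\sum_{\ell'<\ell}\Big(r\delta_{\ell'}+\frac{2rds_{\ell'}}{K_{\ell'}}\Big)\le2r\sum_{\ell'<\ell}\delta_{\ell'}\le\frac{2r}{4r-1}\,\delta_\ell<\delta_\ell .$$

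In particular, every fulfillment has value at most $1+\delta$.

Giving each bidder $(\ell,a)$ all of $G_{\ell,a}$ and $ds_\ell$ copies of $F_\ell$ is an allocation. Hence $\mathrm{OPT}\ge rL$.

*Lower bounds on prices.* Consider a REFP with at least one winner. Let $g$ be a winner at the highest level that has one, and let $\ell$ be any lower level. Suppose a bidder other than $g$ holds a copy of a good $i$ of level $\ell$. Apply the Exchange Condition to $i$ and to a copy of weight zero in quota 1 of $g$. It shows that $p_i$ is at least the weight of $i$ for $g$. Therefore

$$p_i\ge\delta_\ell/K_\ell,\qquad\text{and}\qquad p_i\ge2/K_\ell\ \text{ if } i=F_\ell.\tag{4}$$

*Level $\ell$ has at most one winner.* Suppose it has two. Since $r=2d+1$, we can name them $j=(\ell,a)$ and $k=(\ell,a+c)$, with $1\le c\le d$. Let $G=G_{\ell,a+c}$. We claim that $p_G\ge(1+\delta_\ell)/K_\ell$.

Case (i). Bidder $k$ holds all copies of $G$. By Observation 1, quota $c$ of $j$ then holds a copy of $F_\ell$. That quota also accepts $G$, at the same weight. The Exchange Condition and (4) give $p_G\ge p_{F_\ell}\ge2/K_\ell\ge(1+\delta_\ell)/K_\ell$.

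Case (ii). Bidder $k$ does not hold all copies of $G$. By Observation 1 and (4), its quota 1 holds a copy of weight zero and price at least $\delta_\ell/K_\ell$. The Exchange Condition gives $1/K_\ell-p_G\le-\delta_\ell/K_\ell$, as claimed.

By the claim and (4), each copy of level $\ell$ held by $k$ contributes at most $-\delta_\ell/K_\ell$ to its utility. Bidder $k$ holds at least $K_\ell$ such copies, since the lower levels have only $s_\ell-1$ copies in total. By Observation 2, its other copies contribute less than $\delta_\ell$. So its utility is negative, a contradiction.

It follows that the REFP has at most $r+L-1$ winners. Its welfare is therefore at most

$$(1+\delta)(L+2d)\ \le\ \frac{(1+\delta)(L+2d)}{(2d+1)L}\,\mathrm{OPT}.$$

Taking $L$ large and $\delta$ small completes the proof. □

## Proof of Theorem 6.3

Arrange the goods in $2m$ rows of $2m$ goods each. For a bundle $S$ of $4m$ goods, let $s_r$ be the number of its goods in row $r$, and define

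$$\phi(S)=\big|\{r:s_r\ge1\}\big|+\frac1{16m}\sum_rs_r^2 .$$

Since $\sum_rs_r^2\le8m^2$, we have $0\le\phi(S)\le3m$. Each bidder values $S$ at $1+\epsilon\,\phi(S)/(3m)$.

Suppose a REFP has two winners. Prices are nonnegative, so after passing to best sub-bundles we obtain disjoint bundles $S$ and $T$ of size $4m$, both of which maximize utility.

*Every row in which $S$ has at least two goods contains a good of $T$.* Suppose row $r$ is an exception. Since $|T|>2m$, the bundle $T$ has at least two goods in some other row $r'$. Exchange a good of $S$ in row $r$ with a good of $T$ in row $r'$.

Neither bundle loses a row, and $T$ gains row $r$. The sum of squares of each bundle decreases by less than $4m$. So $\phi(S)+\phi(T)$ increases by more than $1-8m/(16m)>0$. The total price of the two bundles is unchanged. Hence one of the new bundles has strictly larger utility than the bundle it replaced, a contradiction.

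*The bundle $S$ can be improved.* There are two distinct rows $r,r'$ in each of which $S$ has at least two goods, since otherwise $|S|\le2m+(2m-1)$. By the previous step, we can choose goods $a\in S$ and $b\in T$ in row $r$, and goods $a'\in S$ and $b'\in T$ in row $r'$.

Replacing $b$ by $a$ does not change the value of $T$, so $p_b\le p_a$. Likewise, $p_{b'}\le p_{a'}$. Consider the bundles

$$S_1=(S\setminus\{a'\})\cup\{b\},\qquad S_2=(S\setminus\{a\})\cup\{b'\}.$$

Their prices sum to at most twice the price of $S$. Both touch the same rows as $S$. Applying $(s+1)^2+(s-1)^2=2s^2+2$ to rows $r$ and $r'$ gives

$$\phi(S_1)+\phi(S_2)=2\phi(S)+\frac{4}{16m}.$$

So one of $S_1$ and $S_2$ has strictly larger utility than $S$, a contradiction. □
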